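\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\Nb}{\mathcal N}
\newcommand{\Err}{\mathcal E}
\DeclareMathOperator{\dist}{dist}

\title{On the lock-in probability of stochastic approximation for arbitrary noise tails and step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} We study the worst-case probability that
stochastic approximation fails to converge to an attractor after
entering its domain of attraction. This probability is bounded above
by an explicit series and, if the o.d.e.\ has another attractor or
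equilibrium, below by the same series at another value of a scale
parameter. The conditional tails of the martingale difference noise
may have any integrable envelope, and the step sizes need only tend
to zero and have infinite sum. For invariant attractors with empty
interior, convergence of the series at every scale is necessary and
sufficient for lock-in. For exponential tails the result replaces
Kamal's estimate by one of optimal order. For power tails and a point
attractor we find the exact asymptotics of the probability, and for
Weibull tails the exact exponent. A sample complexity estimate
follows.

\vspace{.3in}

\noindent \textbf{Key words:} stochastic approximation, lock-in
probability, heavy tails, lower bounds, sample complexity

\section{Introduction}

The scheme of Robbins and Monro \cite{robbins} moves in small steps
$a(n)$ along noisy evaluations of a vector field $h$. Over bounded
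stretches of time its iterates follow the ordinary differential
equation (o.d.e.) $\dot x=h(x)$; see \cite{benaim}, \cite{borkar}.
If the o.d.e.\ has several attractors, the noise can carry the
iterates from one to another. The lock-in probability is the chance
that iterates which are in the domain of attraction of a given
attractor at a late time $n_0$ go on to converge to it. We call its
complement the error probability.

Let $b(n_0)=\sum_{n\ge n_0}a(n)^2$. Borkar (\cite{borkar0};
\cite{borkar}, Chapter 4) bounded the error probability by
$O(b(n_0))$ for noise of finite variance and by $O(e^{-c/b(n_0)})$
for bounded noise. The main theorem of Kamal \cite{kamal} allows
exponential tails and gives $O(\exp(-c\,b(n_0)^{-1/4}))$ for square
summable, suitably regular step sizes. For $a(n)=(n+1)^{-\alpha}$
the exponent there has order $n_0^{(2\alpha-1)/4}$. Thoppe and Borkar
\cite{thoppe} raised this to $n_0^{\alpha/2}$ for a linearly stable
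equilibrium of a $C^2$ field. Upper bounds with exponent of order
$1/a(n)$ for light-tailed noise go back to the large deviation work
of Dupuis and Kushner \cite{dupuis}, and \cite{benaim} has upper
bounds under moment and sub-Gaussian conditions. Among recent results
for heavier tails are concentration bounds \cite{agrawal}, almost
sure convergence under a $p$th moment condition \cite{nguyen}, and
the optimal polynomial exponent of an exit probability under a second
moment condition \cite{li}. These three assume a global contraction
or drift condition.

This paper makes three contributions. The first, and the main one, is
a two-sided estimate that holds for every integrable tail bound and
every step size sequence that tends to zero and has infinite sum
(Theorem \ref{main}). No monotonicity, regularity or square
summability of the steps is assumed, and the attractor is general.
The upper and lower bounds differ only by a constant factor and a
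constant rescaling of the noise. The estimate also yields a necessary
and sufficient condition for lock-in.

The second is an evaluation of this estimate. For tails ranging from
exponential to polynomial, it reduces to the probability that a single
step is large. Under the hypotheses of \cite{kamal} the error
probability is at most $e^{-c/a(n_0)}$, and this order is optimal.

The third concerns constants. We find the error probability up to a
factor $1+o(1)$ for power tails and a point attractor. We find its
logarithm up to a factor $1+o(1)$ for Weibull tails, a general
attractor and slowly decreasing steps. For exponential tails we
determine the order of the exponent but not its constant. All lower
bounds concern the worst noise obeying the given tail bound, with $h$
held fixed.

Several ingredients are borrowed. The comparison with the o.d.e.\ on
successive windows follows \cite{borkar}, and localizing, projecting
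and truncating the noise follows \cite{kamal}. Truncated moment
generating functions describe sums of independent variables in
Nagaev's criterion for the strong law \cite{nagaev} and in the
two-sided bounds of \cite{klass}; see also \cite{hitczenko}. Our
Lemma \ref{walk} is a simple estimate of that kind. Pathwise necessary
and sufficient conditions for convergence to a point are compared in
\cite{wck}. Escape by large jumps is familiar when the noise is
independent and of constant small intensity \cite{ip}, \cite{ipw},
\cite{wangrhee}, and the jump cost of section 5.2 is the one found
for random walks in \cite{bazhba}.

Section 2 sets up the problem. Section 3 proves the two-sided
estimate and section 4 evaluates it. Section 5 obtains the exact
asymptotics, and section 6 treats sample complexity.

\section{Preliminaries}

We study the recursion
\begin{equation}
x_{n+1}=x_n+a(n)[h(x_n)+M_{n+1}] \label{SA}
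\end{equation}
in $\RR^d$, and write $\phi_t$ for the flow of $\dot x=h(x)$. Fix a
function $\sigma:\RR^d\to[1,\infty)$ and a random variable $\xi\ge0$
with $0<\EE\xi<\infty$. Put $G(v):=\PP[\xi\ge v]$, and note that
$vG(v)\to0$ as $v\to\infty$. The following assumptions are in force
throughout.

\begin{itemize}
\item[\textbf{(A1)}] $h$ and $\sigma$ are Lipschitz, with constant $L$.
\item[\textbf{(A2)}] $0<a(n)\le1$, $a(n)\to0$ and $\sum_na(n)=\infty$.
\item[\textbf{(A3)}] The iterates are adapted to a filtration
$(\F_n)$, and $W_{n+1}:=M_{n+1}/\sigma(x_n)$ satisfies
\[
\EE[W_{n+1}|\F_n]=0,\qquad
\PP[\|W_{n+1}\|\ge v\,|\,\F_n]\le G(v)\quad\text{for all }v\ge0 .
\]
\end{itemize}
By (A3), for every nondecreasing $f\ge0$,
\begin{equation}
\EE[f(\|W_{n+1}\|)\,|\,\F_n]\le\EE f(\xi). \label{dom}
\end{equation}
The noise of \cite{kamal} satisfies (A3) with $\sigma(x)=1+\|x\|$ and
$G(v)=\min(1,c_1e^{-c_2v})$.

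Let $H$ be an attractor, by which we mean a nonempty compact,
positively invariant, asymptotically stable set of the o.d.e. Its
domain of attraction $D$ is open, and $\dist(\phi_t(x),H)\to0$
uniformly on compact subsets of $D$. Let $B\supset H$ be a bounded
open set with $\bar B\subset D$. Define
\[
\Err(n_0):=\sup\PP[x_n\not\to H],
\]
where the supremum is over all schemes (\ref{SA}) that start at time
$n_0$ from a possibly random point of $B$ and obey (A3) for
$n\ge n_0$. Conditioning on an event of $\F_{n_0}$ preserves (A3)
from time $n_0$ on. Hence
\[
\PP[x_n\to H\,|\,x_{n_0}\in B]\ge1-\Err(n_0).
\]

For lower bounds, the iterates must have somewhere else to go. Call
$z\notin D$ a \emph{trap} if, for all large $m$, the noiseless scheme
started from $z$ at time $m$ does not converge to $H$. Every zero of
$h$ outside $H$ is a trap. By Lemma \ref{track} below, so is every
point in the domain of an attractor disjoint from $H$.

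Let $t(n)=\sum_{m<n}a(m)$. A \emph{block} is a set $I$ of consecutive
integers on which $\lfloor t(n)\rfloor$ is constant. Thus
$\sum_{n\in I}a(n)\le2$. Put $a_I:=\max_{n\in I}a(n)$ and
\[
I_i:=\{n\ge n_0:\ i\le t(n)<i+1\}.
\]
Let $\xi_n$ be independent copies of $\xi$. For $\delta>0$ put
$X_n:=\min(a(n)\xi_n/\delta,1)$ and
\[
\mu_I(\delta):=\sum_{n\in I}G\Big(\frac{\delta}{a(n)}\Big),\qquad
\ell_I(\delta):=\sup\Big\{\lambda\ge0:\ \prod_{n\in I}\EE\cosh(\lambda X_n)\le e^{2\lambda}\Big\}.
\]
We allow $\ell_I(\delta)=\infty$. The series that governs lock-in is
\[
\Psi(n_0,\delta):=\sum_i\Big(\mu_{I_i}(\delta)+e^{-2\ell_{I_i}(\delta)}\Big).
\]
Its first term accounts for one large step and its second for many
smaller steps acting together. Both vanish for the empty block and
increase with the block. Therefore the condition
\begin{equation}
\Psi(0,\delta)<\infty\quad\text{for every }\delta>0 \tag{S}
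\end{equation}
implies $\Psi(n_0,\delta)\to0$ as $n_0\to\infty$. Changing $\delta$
has the same effect on $\Psi$ as rescaling $\xi$.

Our principal results are these.
\begin{itemize}
\item If (S) holds and there is a trap, then for large $n_0$
\[
\tfrac1{48}\,\Psi(n_0,\delta_2)\le\Err(n_0)\le2d\,\Psi(n_0,\delta_1),
\]
where $\delta_1,\delta_2$ depend neither on $\xi$ nor on the step
sizes. The upper bound needs no trap.
\item If (S) fails and $H$ is invariant with empty interior, then
$\Err(n_0)=1$ for every $n_0$.
\item For exponential, Weibull, lognormal and power tails (of index
greater than one), $\Psi(n_0,\delta)$ may be replaced by
$\sum_{n\ge n_0}G(\delta/a(n))$, with different constants.
\end{itemize}

We write $\Nb_\epsilon(A)$ for the closed $\epsilon$-neighborhood of
$A$, and $c,c'$ for positive constants whose values may change. A
block is \emph{late} if its least element is sufficiently large. The
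thresholds implicit in `late' and `$n_0$ large' may depend on all
fixed data and parameters. They never depend on the particular noise
obeying (A3) or on the starting point.

\section{Lock-in probability}

\subsection{Tracking the o.d.e.}

The two lemmas of this subsection are deterministic. The jumps $u_n$
in the first are needed only in section 5.2.

\begin{lemma}\label{gronwall}
Given $T,U,R<\infty$ there is a constant $C$ with the following
property. Suppose that $\|x_m\|\le R$, $t(N)-t(m)\le T$ and
\[
x_{n+1}=x_n+a(n)h(x_n)+\zeta_n+\sigma(x_n)u_n\qquad(m\le n<N),
\]
where $\sum_n\|u_n\|\le U$ and $\|\sum_{j=m}^n\zeta_j\|\le\rho$ for
$m\le n<N$. Let $y_m=x_m$ and
$y_{n+1}=\phi_{a(n)}(y_n+\sigma(y_n)u_n)$. Then
\[
\max_{m\le n\le N}\|x_n-y_n\|\le C\Big(\rho+\sup_{j\ge m}a(j)\Big).
\]
\end{lemma}

\begin{proof}
Since $h$ and $\sigma$ grow at most linearly,
$1+\|y_{n+1}\|\le(1+\|y_n\|)e^{c(a(n)+\|u_n\|)}$. So the $y_n$, and
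the arcs of the flow that lead to them, are bounded in terms of
$T,U,R$. It follows that $y_{n+1}$ differs from
$y_n+a(n)h(y_n)+\sigma(y_n)u_n$ by at most
$c\,a(n)(a(n)+\|u_n\|)$. Subtracting the two recursions and summing
gives
\[
\|x_n-y_n\|\le\rho+c(T+U)\sup_{j\ge m}a(j)
+L\sum_{j=m}^{n-1}(a(j)+\|u_j\|)\|x_j-y_j\|.
\]
The discrete Gronwall inequality completes the proof.
\end{proof}

For a sequence $\zeta$ and a block $I$, let $\Delta_I(\zeta)$ be the
maximum of $\|\sum_{n\in I'}\zeta_n\|$ over blocks $I'\subset I$.

\begin{lemma}\label{track}
Let $K_0\subset D$ be compact and $\epsilon>0$. There are $\rho>0$
and $T<\infty$, independent of the step sizes, such that the
following holds for large $m$ and every $N>m$. Suppose that
$x_m\in K_0$, that $x_{n+1}=x_n+a(n)h(x_n)+\zeta_n$ for $m\le n<N$,
and that $\Delta_I(\zeta)\le\rho$ for all blocks $I\subset[m,N)$. Put
$y_n=\phi_{t(n)-t(m)}(x_m)$. Then for $m\le n\le N$:
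\begin{itemize}
\item[(a)] if $t(n)-t(m)\le T$, then $\|x_n-y_n\|\le\epsilon$;
\item[(b)] if $t(n)-t(m)\ge T$, then $x_n,y_n\in\Nb_\epsilon(H)$.
\end{itemize}
\end{lemma}

\begin{proof}
Continue the sequence with $\zeta_n=0$ for $n\ge N$. By stability,
choose $\epsilon'\le\epsilon/2$ such that $\Nb_{\epsilon'}(H)\subset D$
and orbits starting in $\Nb_{\epsilon'}(H)$ remain in
$\Nb_{\epsilon/2}(H)$. Let $K'=K_0\cup\Nb_{\epsilon'}(H)$, and choose
$T\ge1$ with $\phi_t(K')\subset\Nb_{\epsilon'/2}(H)$ for $t\ge T$.

Let $m_0=m$, and let $m_{j+1}$ be the first $n$ with
$t(n)\ge t(m_j)+T$. The window $[m_j,m_{j+1})$ has duration at most
$T+1$ and is a union of at most $T+2$ blocks. By Lemma
\ref{gronwall}, if $\rho$ is small, $m$ is large and
$x_{m_j}\in K'$, then up to time $m_{j+1}$ the iterates stay within
$\epsilon'/2$ of the solution started at $x_{m_j}$. This gives (a).
It also gives $x_{m_j}\in\Nb_{\epsilon'}(H)$ for all $j\ge1$ by
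induction, and hence (b).
\end{proof}

The set $\Gamma(K_0):=H\cup\bigcup_{t\ge0}\phi_t(K_0)$ is a compact
subset of $D$. So is $K=\Nb_\epsilon(\Gamma(K_0))$ when $\epsilon$ is
small, and we then call $K$ an \emph{enclosure} of $K_0$. The
iterates in Lemma \ref{track} stay in $K$.

\subsection{Bounding the error probability from above}

Say that there is a \emph{$\delta$-kick} at time $n$ if
$a(n)\|W_{n+1}\|\ge\delta$. For $k\ge2$ put $C_k:=4(k+2)\sqrt d+1$.

\begin{lemma}\label{mart}
Let $\zeta_n=\gamma_na(n)W_{n+1}$, where $\gamma_n\in[0,\gamma]$ is
$\F_n$-measurable and $\gamma>0$ is a constant. Let $\tilde\zeta_n=0$
if there is a $\delta$-kick at $n$, and $\tilde\zeta_n=\zeta_n$
otherwise. For late blocks $I$,
\begin{align*}
\PP[\Delta_I(\tilde\zeta)>C_k\gamma\delta]&\le2d\,e^{-k\ell_I(\delta)},\\
\PP[\Delta_I(\zeta)>C_k\gamma\delta]&\le\mu_I(\delta)+2d\,e^{-k\ell_I(\delta)}.
\end{align*}
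\end{lemma}

\begin{proof}
A $\delta$-kick occurs in $I$ with probability at most
$\mu_I(\delta)$, so it suffices to prove the first bound. We may take
$\gamma=1$. As $\zeta_n$ is conditionally centered, (\ref{dom}) gives
\begin{equation}
\sum_{n\in I}\|\EE[\tilde\zeta_n|\F_n]\|
\le2\,\EE[\xi;\ \xi\ge\delta/a_I]\le\delta \label{bias}
\end{equation}
for late $I$.

Let $Z_n$ be a fixed coordinate of $\tilde\zeta_n/\delta$ or of
$-\tilde\zeta_n/\delta$. Then
$|Z_n|\le\min(a(n)\|W_{n+1}\|/\delta,1)$. Let
$Y_n=Z_n-\EE[Z_n|\F_n]$, and let $Z_n'$ be a conditionally
independent copy of $Z_n$ given $\F_n$. By Jensen's inequality,
symmetry, convexity of $\cosh$ and (\ref{dom}), for $\lambda\ge0$,
\[
\EE[e^{\lambda Y_n/2}|\F_n]
\le\EE\Big[\cosh\frac{\lambda(Z_n-Z_n')}2\Big|\F_n\Big]
\le\EE[\cosh\lambda Z_n|\F_n]\le\EE\cosh\lambda X_n .
\]
If $\lambda$ belongs to the set defining $\ell_I(\delta)$, the
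submartingale $\exp(\frac\lambda2\sum_{j\in I,\,j\le n}Y_j)$ therefore
has mean at most $e^{2\lambda}$. By Doob's inequality, the partial
sums of the $Y_j$ reach $2(k+2)$ with probability at most
$e^{-k\lambda}$. Let $\lambda\to\ell_I(\delta)$ and take a union over
the $2d$ choices of $Z$. A sum over a sub-block is a difference of two
partial sums, so adding (\ref{bias}) gives the result.
\end{proof}

For a compact set $K$, let $\sigma_K=\max_K\sigma$. Write
$\zeta^K,\tilde\zeta^K$ for the sequences of Lemma \ref{mart} with
$\gamma_n=\sigma(x_n)\II\{x_n\in K\}$ and $\gamma=\sigma_K$. Thus
$\zeta_n^K=a(n)M_{n+1}$ whenever $x_n\in K$.

\begin{lemma}\label{recurrent}
Under (S), $x_n\to H$ almost surely on the event that the iterates
visit some compact subset of $D$ infinitely often.
\end{lemma}

\begin{proof}
It suffices to treat one compact set $K_0\subset D$. Let $K$ be an
enclosure of it. Lemma \ref{mart} with $k=2$, condition (S) and the
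Borel--Cantelli lemma give $\Delta_{I_i}(\zeta^K)\to0$ almost surely.
After a sufficiently late visit to $K_0$ the iterates cannot leave
$K$, since Lemma \ref{track} with $N$ equal to the exit time would
give $x_N\in K$. Now apply Lemma \ref{track}(b) with $K$ in place of
$K_0$ and with arbitrarily small $\epsilon$.
\end{proof}

\begin{lemma}\label{upper}
Assume (S). Let $K=\Nb_\epsilon(\Gamma(\bar B))$ be an enclosure of
$\bar B$, and let $\rho,T$ be given by Lemma \ref{track} for $\bar B$
and $\epsilon$. Let $k\ge2$ and $\delta=\rho/(C_k\sigma_K)$. Suppose
that $n_0$ is large and $x_{n_0}\in B$. Then, outside an event of
probability at most
\[
\sum_i\Big(\mu_{I_i}(\delta)+2d\,e^{-k\ell_{I_i}(\delta)}\Big),
\]
the iterates stay in $K$, lie in $\Nb_\epsilon(H)$ once
$t(n)\ge t(n_0)+T$, and converge to $H$.
\end{lemma}

\begin{proof}
By Lemma \ref{mart}, outside such an event
$\Delta_{I_i}(\zeta^K)\le\rho$ for all $i$. Lemma \ref{track} then
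rules out an exit from $K$ as above, and gives the second assertion.
Lemma \ref{recurrent} gives the third.
\end{proof}

\subsection{Bounding the error probability from below}

We first bound the terms of $\Psi$ by a crossing probability of a
scalar random walk. We then use that walk to steer the iterates to a
prescribed target. Let $\chi_n$ be independent fair signs,
independent of the $\xi_n$. In all the examples constructed below,
$\F_n$ is generated by $(\xi_j,\chi_j)$, $j<n$. For a nonempty block
$I$ put
\[
S_n:=\sum_{j\in I,\,j\le n}\chi_jX_j,\qquad
q_I(\delta):=\PP\Big[\max_{n\in I}S_n\ge1\Big],
\]
and put $q_\emptyset(\delta):=0$.

\subsubsection{Bound for $q_I(\delta)$}

\begin{lemma}\label{walk}
For late blocks,
$\mu_I(\delta)+e^{-2\ell_I(\delta)}\le24\,q_I(\delta)$.
\end{lemma}

\begin{proof}
Abbreviate the three quantities to $\mu,\ell,q$. For late blocks,
$\mu\le(2/\delta)\sup_{v\ge\delta/a_I}vG(v)\le1$. So some $X_n$,
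$n\in I$, equals $1$ with probability at least
$1-e^{-\mu}\ge\mu/2$. Condition on the $X_j$ and fix such an $n$.
With probability at least $1/4$, we have $\chi_n=1$ and the other
terms have a nonnegative sum. Hence $\mu\le8q$.

For the second term we use the classical stopping time argument of
Kahane and Hoffmann-J{\o}rgensen. Let $S^*=\max_{n\in I}S_n$. For each
$m\in I$, independence and $\PP[S_m\ge0]\ge1/2$ give
\[
\PP[S_n-S_m\ge1\text{ for some }n\in I,\ n>m]\le2q .
\]
For $j\ge1$, when the walk first reaches $2j-1$ it is below $2j$. By
induction, $\PP[S^*\ge2j-1]\le(2q)^j$. Therefore, for $\lambda\ge0$,
\[
\prod_{n\in I}\EE\cosh\lambda X_n\le\EE e^{\lambda S^*}
\le\sum_{j\ge0}e^{(2j+1)\lambda}(2q)^j .
\]
If $q=0$, this gives $\ell=\infty$. If $0<q\le1/16$, choose
$e^{2\lambda}=1/(4q)$. The series then equals
$2e^\lambda\le e^{2\lambda}$, so $e^{-2\ell}\le4q$. If $q>1/16$, then
$e^{-2\ell}\le1\le16q$.
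\end{proof}

\subsubsection{Steering the iterates}

The walk may overshoot its level, and it may first wander far in the
wrong direction, where the drift is large. The next construction
handles the overshoot by capping the steps and the drift by
discounting them.

\begin{lemma}\label{steer}
Let $I=\{m,\dots,N-1\}$ be a block. Let $x_m,z_m$ be
$\F_m$-measurable with $\|x_m-z_m\|\le e^{-2L}\delta$, and let
$z_{n+1}=z_n+a(n)h(z_n)$. There is a choice of the noise for
$n\in I$, obeying (A3), for which
\[
\PP[x_N=z_N\,|\,\F_m]\ge q_I(\delta).
\]
\end{lemma}

\begin{proof}
Put $R_n=\|x_n-z_n\|$, $\omega_n=e^{-L(t(N)-t(n))}\in[e^{-2L},1]$ and
$g_n=z_{n+1}-x_n-a(n)h(x_n)$. Then $\|g_n\|\le e^{La(n)}R_n$. Define
\[
a(n)M_{n+1}:=\chi_n\min\big(\omega_{n+1}\delta X_n,\|g_n\|\big)\frac{g_n}{\|g_n\|},
\]
with the value $0$ if $g_n=0$. This noise is conditionally symmetric
and $\|M_{n+1}\|\le\xi_n$. Since $\sigma\ge1$, (A3) holds. Moreover
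\[
R_{n+1}=\|g_n\|-\chi_n\min\big(\omega_{n+1}\delta X_n,\|g_n\|\big).
\]
If $R_n=0$ then $R_{n+1}=0$. If $R_{n+1}>0$, then for either sign of
$\chi_n$ we have $R_{n+1}\le\|g_n\|-\chi_n\omega_{n+1}\delta X_n$, and
so
\[
\frac{R_{n+1}}{\omega_{n+1}}\le\frac{R_n}{\omega_n}-\delta\chi_nX_n .
\]
On the event $R_N>0$, all the $R_n$ are positive. Summing gives
$\delta S_n<R_m/\omega_m\le\delta$ for all $n\in I$. Thus $S^*\ge1$
forces $R_N=0$.
\end{proof}

We call one use of this lemma an \emph{attempt}, and say that it
\emph{succeeds} if $x_N=z_N$.

\subsubsection{Bound for $\Err(n_0)$ when (S) holds}

Let $z$ be a trap and $K$ an enclosure of $\bar B$. Put
$\delta_2=e^{2L}\max_{x\in K}\|x-z\|$. Start from any point of $B$ at
a large time $n_0$. At the first index $m$ of each nonempty block
$I_i$, make an attempt with $z_m=z$ and $\delta=\delta_2$, provided
that $x_m\in K$ and no earlier attempt has succeeded. Otherwise use
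zero noise in that block.

After a success the iterates follow the noiseless scheme started at
the trap, so they do not converge to $H$. On the other hand, our
noise obeys (A3), so Lemma \ref{upper} applies to it. For large
$n_0$, with probability at least $1/2$ the iterates stay in $K$ and
converge to $H$. On that event an attempt is made in every nonempty
block. Hence a success occurs in $I_i$ with probability at least
$q_{I_i}(\delta_2)/2$. Successes in different blocks are disjoint
events, and Lemma \ref{walk} yields
\begin{equation}
\Err(n_0)\ge\frac12\sum_iq_{I_i}(\delta_2)\ge\frac1{48}\Psi(n_0,\delta_2).
\label{lower}
\end{equation}

\subsubsection{Bound for $\Err(n_0)$ when (S) fails}

Suppose that $\Psi(0,\delta)=\infty$. By Lemma \ref{walk},
$\sum_iq_{I_i}(\delta)=\infty$ for every $n_0$. Suppose also that $H$
has empty interior and is invariant, that is, $\phi_t(H)=H$ for all
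$t$. Choose a finite set $F$, disjoint from $H$, that comes within
$e^{-2L}\delta$ of every point of $\bar B$. By invariance, the compact
set $\{\phi_t(z):z\in F,\ 0\le t\le2\}$ is at a positive distance
$2\epsilon$ from $H$.

In each block $I_i$ whose first index $m$ has $x_m\in B$, make an
attempt with $z_m$ a point of $F$ nearest to $x_m$. Use zero noise in
the other blocks. By Lemma \ref{gronwall}, a success in a late block
leaves the iterates at distance at least $\epsilon$ from $H$. On the
event $x_n\to H$, attempts are made in all but finitely many blocks.
By the conditional Borel--Cantelli lemma, almost surely on that event
infinitely many of them succeed. The event therefore has probability
zero.

Together with (\ref{lower}), and Lemma \ref{upper} for $k=2$, this
proves our main result.

\begin{theorem}\label{main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If (S) holds, there is $\delta_1>0$ such that
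$\Err(n_0)\le2d\,\Psi(n_0,\delta_1)$ for large $n_0$. In particular,
\[
\PP[x_n\to H\,|\,x_{n_0}\in B]\ge1-2d\,\Psi(n_0,\delta_1)\longrightarrow1 .
\]
\item[(ii)] If (S) holds and there is a trap, there is $\delta_2>0$
such that $\Err(n_0)\ge\frac1{48}\Psi(n_0,\delta_2)$ for large $n_0$.
\item[(iii)] If (S) fails and $H$ is invariant with empty interior,
then $\Err(n_0)=1$ for every $n_0$.
\end{itemize}
The numbers $\delta_1,\delta_2$ depend neither on $\xi$ nor on the
step sizes.
\end{theorem}

For bounded $\xi$, the series $\Psi(n_0,\delta)$ vanishes when
$\delta$ is large. So the lower bound can be zero, as it must be for
noise too weak to overcome the drift.

The theorem of \cite{kamal} on tight iterates extends as well.

\begin{corollary}
If $D=\RR^d$, (S) holds and the iterates are tight, then $x_n\to H$
almost surely.
\end{corollary}

\begin{proof}
The probability that a compact set $K_0$ is visited infinitely often
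is at least $\limsup_n\PP[x_n\in K_0]$, which can be made arbitrarily
close to $1$. Apply Lemma \ref{recurrent}.
\end{proof}

\section{Explicit conditions for lock-in}

We begin by showing that the factor $2$ in the exponent of $\Psi$ is
immaterial for (S).

\begin{lemma}\label{anyk}
Suppose that for some $k\ge2$ the series
$\sum_i(\mu_{I_i}(\delta)+e^{-k\ell_{I_i}(\delta)})$ converges for
every $\delta>0$. Then (S) holds.
\end{lemma}

\begin{proof}
Given $\delta$, put $\delta'=\delta/(2C_k)$. Apply Lemma \ref{mart} at
level $\delta'$, with $\gamma_n=1$, to the noise
$\chi_n\min(\xi_n,\delta/a(n))$ directed along a coordinate axis. It
gives $q_I(\delta)\le\mu_I(\delta')+2d\,e^{-k\ell_I(\delta')}$ for
late blocks. Now use Lemma \ref{walk}.
\end{proof}

For polynomial step sizes, (S) is a moment condition. It is the one
that appears in the strong law for delayed sums of independent
variables \cite{lai}.

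\begin{corollary}
If $a(n)=(n+1)^{-\alpha}$ with $0<\alpha\le1$, then (S) holds if and
only if $\EE\xi^{1/\alpha}<\infty$.
\end{corollary}

\begin{proof}
The moment is finite if and only if $\sum_nG(\delta/a(n))<\infty$.
Suppose it is finite, and put $V_I=\sum_{n\in I}\EE X_n^2$. Since
$\cosh(\lambda x)\le1+x^2e^\lambda$ on $[0,1]$, the product defining
$\ell_I$ is at most $\exp(V_Ie^\lambda)$. Taking
$\lambda=\log(1/V_I)$ when $0<V_I\le1/e$, we see that
$e^{-\ell_I(\delta)}\le eV_I$ in all cases.

If $\alpha=1$, then $\sum_n\EE X_n^2\le c\,\EE\xi/\delta<\infty$. If
$\alpha<1$, put $p=\min(2,1/\alpha)>1$. Then $X_n^2\le X_n^p$ gives
$V_I\le c\,a_I^{p-1}$, so $\sum_iV_{I_i}^k<\infty$ as soon as
$k\alpha(p-1)>1$. In both cases Lemma \ref{anyk} applies.
\end{proof}

We now return to arbitrary step sizes and restrict the tail instead.
Put $Q:=-\log G$.
\begin{itemize}
\item[\textbf{(A4)}] $G>0$ everywhere, $\EE\xi^p<\infty$ for some
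$p>1$, and there are $\kappa\ge1$, $v_0>0$ such that
$Q(v)/v\le\kappa\,Q(u)/u$ whenever $v_0\le u\le v$.
\end{itemize}
This covers exponential tails, Weibull tails $Q(v)\asymp v^\theta$
with $0<\theta<1$, lognormal tails, and power tails of index greater
than one.

We shall use the inequality
\begin{equation}
\EE[e^{bQ(\xi)};\ \xi\ge v]\le\frac{G(v)^{1-b}}{1-b}\qquad(0<b<1).
\label{quantile}
\end{equation}
To see it, realize $\xi$ as $\sup\{u:G(u)\ge\Theta\}$ with $\Theta$
uniform on $(0,1)$. Left continuity of $G$ gives $G(\xi)\ge\Theta$
and $\{\xi\ge v\}=\{\Theta\le G(v)\}$. Then integrate $\Theta^{-b}$.

\begin{lemma}\label{ell}
Under (A4) there is $\beta\in(0,1/2)$ with the following property.
For every $\delta>0$ there is $\eta\in(0,1]$ such that
\[
\ell_I(\delta)\ge\beta\,Q(\eta\delta/a_I)
\]
for late blocks. If $Q(v)/v\to0$, one can take $\eta=1$.
\end{lemma}

\begin{proof}
Let $p'=p/(p-1)$ and $\beta=1/(2\kappa p')$. Put
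\[
v=\delta/a_I,\qquad\lambda=\beta Q(\eta v),\qquad Y=\lambda\min(\xi/v,1).
\]
Since $\cosh y-1\le y(e^y-1)$ for $y\ge0$, and $\sum_Ia(n)\le2$,
\[
\sum_{n\in I}\log\EE\cosh\lambda X_n\le\frac{2\lambda}\delta\,\EE[\xi(e^Y-1)].
\]
It suffices to make the last expectation at most $\delta$.

For $v\ge v_0$, monotonicity of $Q$ and (A4) give
\[
Y\le\min\big\{(\lambda/v)\xi,\ \beta\kappa\,Q(\max(\xi,v_0))\big\}.
\]
The variable $\xi e^{\beta\kappa Q(\xi)}$ is integrable, by
H\"older's inequality and (\ref{quantile}) with $b=1/2$. By dominated
convergence there is $s>0$ such that $\EE[\xi(e^Y-1)]\le\delta$
whenever $v\ge v_0$ and $\lambda/v\le s$. For $\eta v\ge v_0$ we have
$\lambda/v\le\eta\beta\kappa Q(v_0)/v_0$, which is at most $s$ if
$\eta$ is small. If $Q(v)/v\to0$, then $\lambda/v\le s$ for late
blocks already with $\eta=1$.
\end{proof}

\begin{theorem}\label{onekick}
Under (A1)--(A4), condition (S) holds if and only if
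$\sum_nG(\delta/a(n))<\infty$ for every $\delta>0$. In that case, for
large $n_0$,
\[
\frac1{48}\sum_{n\ge n_0}G\Big(\frac{c'}{a(n)}\Big)\le\Err(n_0)
\le(2d+1)\sum_{n\ge n_0}G\Big(\frac{c}{a(n)}\Big),
\]
where the lower bound assumes that there is a trap.
\end{theorem}

\begin{proof}
For $k=1/\beta$, Lemma \ref{ell} gives
$e^{-k\ell_I(\delta)}\le G(\eta\delta/a_I)\le\mu_I(\eta\delta)$ for
late blocks. The criterion follows from Lemma \ref{anyk}, the upper
bound from Lemma \ref{upper}, and the lower bound from (\ref{lower}).
\end{proof}

\begin{corollary}\label{expo}
Let $G(v)=\min(1,c_1e^{-c_2v})$ with $c_1\ge1$. Suppose, as in
\cite{kamal}, that $\sum_na(n)^2<\infty$ and that $a(n)/a(m)$ is
bounded for $n\ge m$. Then $\Err(n_0)\le e^{-c/a(n_0)}$ for large
$n_0$. If there is a trap, then also $\Err(n_0)\ge e^{-c'/a(n_0)}$.
\end{corollary}

\begin{proof}
The series $\sum_ne^{-c/a(n)}$ converges for every $c>0$. For the
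upper bound, write each term $e^{-c/a(n)}$ as a product of two equal
factors. Bound one factor in terms of $a(n_0)$ and sum the other. For
the lower bound, keep only the term $n=n_0$.
\end{proof}

The further regularity assumption on the steps made in \cite{kamal} is
not needed here. When it holds, $a(n_0)=O(b(n_0))$, so our exponent is
at least of the order of the fourth power of the exponent there. For
$a(n)=(n+1)^{-\alpha}$ with any $0<\alpha\le1$, Theorem \ref{onekick}
gives an exponent of order $n_0^\alpha$.

\section{Exact asymptotics for heavy tails}

To identify constants, we need an exit from $D$ to be essentially as
good as reaching a trap.
\begin{itemize}
\item[\textbf{(A5)}] $D\ne\RR^d$, and $\partial D$ lies in the closure
of the set of traps.
\end{itemize}
This holds, for instance, if every point of $\partial D$ is also on
the boundary of the domain of an attractor disjoint from $H$.

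We use the uniform convergence theorem (\cite{bgt}, Theorem 1.5.2).
If $f$ is regularly varying at infinity with index $b$, then
$f(sv)/f(v)\to s^b$ as $v\to\infty$, uniformly for $s$ in compact
subsets of $(0,\infty)$, and uniformly for $s\ge1$ if $b<0$. Applied
to $Q(v)/v$, it shows that (A4) holds for both families of tails
below.

The lower bounds use the following noise. Given a target $z$, put
\[
w=\frac{z-x_n-a(n)h(x_n)}{a(n)\sigma(x_n)},
\]
choose a large level $v\ge\|w\|$, and set
\begin{equation}
W_{n+1}=w\,\II\{\xi_n\ge v\}-\frac{G(v)}{G(1)-G(v)}\,w\,\II\{1\le\xi_n<v\}.
\label{aim}
\end{equation}
This has conditional mean zero. The second term tends to zero
uniformly as $v\to\infty$, because $vG(v)\to0$. Hence
$\|W_{n+1}\|\le\xi_n$ for large $v$, and (A3) holds. With conditional
probability $G(v)$ we have $\xi_n\ge v$, and then $x_{n+1}=z$. In that
case we say that the step \emph{hits} its target.

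\subsection{Power tails}

For $y\in D$ put $r(y):=\dist(y,D^c)/\sigma(y)$.

\begin{theorem}\label{power}
Assume (A1)--(A3) and (A5). Let $H=\{x^*\}$, let $G$ be regularly
varying with index $-p$, where $p>1$, and let
$\sum_nG(1/a(n))<\infty$. Then, as $n_0\to\infty$,
\[
\Err(n_0)\sim\sup_{x\in B}\ \sum_{n\ge n_0}
\frac{G(1/a(n))}{r\big(\phi_{t(n)-t(n_0)}(x)\big)^p}.
\]
\end{theorem}

\begin{proof}
Condition (S) holds by Theorem \ref{onekick}. Put
$\Gamma=\Gamma(\bar B)$, $y_n=\phi_{t(n)-t(n_0)}(x_{n_0})$ and
$\Sigma=\sum_{n\ge n_0}G(1/a(n))$, so that $\Sigma\to0$. As $r$ is
continuous and positive on $\Gamma$, the right side of the claim has
order $\Sigma$. Fix $\epsilon\in(0,1)$.

\emph{Upper bound.} The set
\[
\{y+u:\ y\in\Gamma,\ \|u\|\le(1-\epsilon)\dist(y,D^c)\}
\]
is a compact subset of $D$. Let $K_1\subset D$ be a compact
neighborhood of it, and let $K$ be an enclosure of $K_1$. Choose
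$\epsilon_1>0$ so small that $\Nb_{\epsilon_1}(\Gamma)\subset K_1$
and, for large $n$,
\begin{equation}
\|x_n-y_n\|\le\epsilon_1,\quad a(n)\|W_{n+1}\|\le(1-\epsilon)r(y_n)
\quad\Longrightarrow\quad x_{n+1}\in K_1. \label{land}
\end{equation}
Choose $\rho$ small enough for two applications of Lemma
\ref{track}: iterates started in $K_1$ stay in $K$, and iterates
started in $\bar B$ stay within $\epsilon_1$ of $y_n$. The second is
possible because $H$ is a point. Let $k=2/\beta$ and
$\delta=\rho/(C_k\sigma_K)$. Consider three events.
\begin{enumerate}
\item $\Delta_{I_i}(\tilde\zeta^K)>\rho$ for some $i$. By Lemmas
\ref{mart} and \ref{ell}, this has probability at most
$2d\sum_iG(\eta\delta/a_{I_i})^2=O(\Sigma^2)$, the sum being over
nonempty blocks.
\item There are at least two $\delta$-kicks from time $n_0$ on. This
has probability at most
$(\sum_{n\ge n_0}G(\delta/a(n)))^2=O(\Sigma^2)$.
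\item $a(n)\|W_{n+1}\|\ge(1-\epsilon)r(y_n)$ for some $n\ge n_0$.
Given $\F_{n_0}$, this has probability at most
\[
\sum_{n\ge n_0}G\Big(\frac{(1-\epsilon)r(y_n)}{a(n)}\Big)
=\frac{1+o(1)}{(1-\epsilon)^p}\sum_{n\ge n_0}\frac{G(1/a(n))}{r(y_n)^p},
\]
uniformly in $x_{n_0}$.
\end{enumerate}
Suppose that none of them occurs. Then $\|x_n-y_n\|\le\epsilon_1$ up
to and including the time $\nu\le\infty$ of the first kick. If $\nu$
is finite, (\ref{land}) gives $x_{\nu+1}\in K_1$. There is no further
kick, so the iterates stay in $K$. In either case they converge to
$H$ almost surely, by Lemma \ref{recurrent}.

\emph{Lower bound.} A point of $D^c$ nearest to $y\in D$ lies on
$\partial D$. By (A5) and compactness, there is a finite set $F$ of
traps with $\dist(y,F)<(1+\epsilon)\dist(y,D^c)$ for all
$y\in\Gamma$. Start at $x\in B$. At time $n$ take as target a point of
$F$ nearest to $y_n$, and as level $v_n=(1+2\epsilon)r(y_n)/a(n)$. If
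$\epsilon_1$ is small and $n_0$ is large, then
$\|x_n-y_n\|\le\epsilon_1$ implies $\|w\|\le v_n$.

Use (\ref{aim}) as long as $\|x_n-y_n\|\le\epsilon_1$ and no target
has been hit, and use zero noise afterwards. Before a hit the noise is
uniformly $o(1)$ as $n_0\to\infty$. By Lemma \ref{track}, the
inequality $\|x_n-y_n\|\le\epsilon_1$ therefore persists until a hit.
So a trap is hit with probability
\[
1-\prod_{n\ge n_0}(1-G(v_n))
=\frac{1+o(1)}{(1+2\epsilon)^p}\sum_{n\ge n_0}\frac{G(1/a(n))}{r(y_n)^p},
\]
uniformly in $x$. Letting $\epsilon\to0$ in both bounds completes the
proof.
\end{proof}

\begin{remark}
\textup{For $a(n)=(n+1)^{-\alpha}$ with $1/p<\alpha<1$, a bounded
stretch of o.d.e.\ time contributes $o(\Sigma)$, and so
$\Err(n_0)\sim r(x^*)^{-p}\,\Sigma$. This identifies the best constant
in Borkar's bound $O(b(n_0))$ in the present setting. The condition
$\EE[\|W_{n+1}\|^2|\F_n]\le s^2$ implies (A3) with
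$G(v)=\min(1,s^2/v^2)$. Conversely, the noise (\ref{aim}) built from
any smaller value of $s$ satisfies that condition for large $v$. For
$1/2<\alpha<1$, the worst error probability under the variance
condition is therefore asymptotic to $s^2b(n_0)/r(x^*)^2$.}
\end{remark}

\subsection{Weibull tails}

Here $H$ is again a general attractor, and escape by several large
steps must be taken into account. Fix $\theta\in(0,1)$. A \emph{kicked
path} starts in $B$ and consists of finitely many arcs of the flow
and jumps $y\mapsto y+\sigma(y)u$, in any order. Its \emph{cost} is
the sum of $\|u\|^\theta$ over its jumps. Let $J$ be the infimum of
the costs of kicked paths that reach $D^c$.

\begin{theorem}\label{weibull}
Assume (A1)--(A3) and (A5), and let $Q$ be regularly varying with
index $\theta\in(0,1)$. Suppose that $D$ is bounded, or that
$\langle h(x),x\rangle\le0$ for large $\|x\|$. Suppose that $a(n)$ is
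nonincreasing and
\[
\frac1{a(n+1)}-\frac1{a(n)}\to0,\qquad\frac{Q(1/a(n))}{\log n}\to\infty .
\]
Then $0<J<\infty$ and
\[
\lim_{n_0\to\infty}\frac{\log\Err(n_0)}{Q(1/a(n_0))}=-J .
\]
\end{theorem}

The hypotheses admit $a(n)=(n+1)^{-\alpha}$ for $0<\alpha<1$. For
$\alpha=1$ we have only the order of the exponent, from Theorem
\ref{onekick}.

\begin{proof}
Put $s_n=Q(1/a(n))$. This sequence is nondecreasing and
$s_n/\log n\to\infty$. Hence, for all $c,\delta>0$,
\begin{equation}
\sum_nG(\delta/a(n))^c<\infty,\qquad
\sum_{m\ge n_0}e^{-cs_m}=e^{-(c+o(1))s_{n_0}}. \label{sums}
\end{equation}
In particular (S) holds, by Theorem \ref{onekick}. Since $D^c$ can be
reached in one jump, $J<\infty$.

\emph{Lower bound.} Take a kicked path of cost less than $J+\epsilon$
that reaches $D^c$. It first does so by a jump, because $D$ is
invariant. End the path with that jump and shorten the jump so that it
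lands on $\partial D$. By (A5), we can perturb it to land on a trap
while keeping the cost below $J+\epsilon$.

Let the nonzero jumps have parameters $u_1,\dots,u_l$ and occur at
times $\tau_1\le\dots\le\tau_l$. Choose $n_0\le m_1<\dots<m_l$ with
$t(m_j)-t(n_0)\to\tau_j$ as $n_0\to\infty$. Since
$a(n)/a(n+1)=1+o(a(n))$, we have $a(m_j)/a(n_0)\to1$.

Start the iterates at the initial point of the path. At time $m_j$,
if all earlier targets were hit, use (\ref{aim}) with the endpoint of
the $j$th jump as target and with $v=\|w\|$. Use zero noise at all
other times. By Lemma \ref{gronwall}, $x_{m_j}$ then tends to the
starting point of the $j$th jump, so $a(m_j)\|w\|\to\|u_j\|$. All
targets are hit with probability
$\exp(-(\sum_j\|u_j\|^\theta+o(1))s_{n_0})$. Thus
$\liminf s_{n_0}^{-1}\log\Err(n_0)\ge-J$. Theorem \ref{onekick} and
(\ref{sums}) give $\Err(n_0)\le e^{-cs_{n_0}}$, so $J>0$.

\emph{Upper bound.} Fix $0<J'<J$ and put $U=(J')^{1/\theta}$. Call a
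kicked path \emph{cheap} if its cost is at most $J'$. Its jumps then
satisfy $\sum\|u\|\le U$. We proceed in three steps.

\emph{Step 1: cheap paths return to $H$.} Let $\mathcal R$ be the set
of points on cheap paths. Every $y\in\mathcal R$ has
$\dist(y,D^c)\ge(J-J')^{1/\theta}$, since otherwise one more jump
would reach $D^c$ at total cost less than $J$. The set $\mathcal R$ is
also bounded. This is clear if $D$ is bounded. In the other case, for
large $R_0$ the quantity $\max(\|y\|,R_0)$ does not increase along the
flow, and a jump multiplies it by at most $1+c\|u\|$. We may therefore
choose $\epsilon_0>0$ such that $K=\Nb_{\epsilon_0}(\mathcal R)$ is a
compact subset of $D$ and $\Nb_{2\epsilon_0}(H)\subset B$.

Take $T\ge1$ with $\phi_t(K)\subset\Nb_{\epsilon_0/2}(H)$ for
$t\ge T$. Take an integer $j$ with
$e^{L(T+1)}\sigma_KU/j\le\epsilon_0/2$, and put $T'=j(T+1)$. Consider
a sequence
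\begin{equation}
y_m\in B,\qquad y_{n+1}=\phi_{a(n)}(y_n+\sigma(y_n)u_n),\qquad
\sum_{n\ge m}\|u_n\|^\theta\le J'. \label{cheap}
\end{equation}
It stays in $\mathcal R$. Divide the indices from $m$ on into
consecutive windows of duration between $T$ and $T+1$. In one of the
first $j$ windows, $\sum\|u_n\|\le U/j$. Over that window the sequence
departs from the flow by at most $\epsilon_0/2$. So there is $n^*>m$
with $t(n^*)-t(m)\le T'$ and $y_{n^*}\in\Nb_{\epsilon_0}(H)$.

\emph{Step 2: reduction to two estimates.} Let $A_m$ be the event that
$x_m\in B$ and that the iterates then leave $K$ before returning to
$B$. By Lemma \ref{recurrent}, iterates that do not converge to $H$
almost surely leave $K$. Considering the last visit to $B$ before the
first exit gives
\begin{equation}
\PP[x_n\not\to H]\le\sum_{m\ge n_0}\PP[A_m]. \label{lastvisit}
\end{equation}
Let $C$ be the constant of Lemma \ref{gronwall} for $T'$, $U$ and
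$\sup_B\|x\|$. Choose $\rho$ with $C(T'+2)\rho\le\epsilon_0/2$, and
put $\delta=\rho/(C_k\sigma_K)$. Since $\theta<1$, we have
$k\delta^\theta\to\infty$ as $k\to\infty$. Fix $k$ so large that
$k\beta\delta^\theta>J'$ and $\delta<U$.

Let $u_n=a(n)W_{n+1}$ if there is a $\delta$-kick at $n$, and $u_n=0$
otherwise. While $x_n\in K$,
\[
x_{n+1}=x_n+a(n)h(x_n)+\tilde\zeta_n^K+\sigma(x_n)u_n .
\]
The indices $n\ge m$ with $t(n)-t(m)\le T'$ form at most $T'+2$
blocks. Suppose that
\begin{itemize}
\item[(a)] $\Delta_I(\tilde\zeta^K)\le\rho$ on each of these blocks, and
\item[(b)] $\sum_{n\ge m}\|u_n\|^\theta\le J'$.
\end{itemize}
We claim that $A_m$ cannot then occur if $m$ is large. Otherwise let
$N$ be the exit time from $K$, and define $y_n$ by (\ref{cheap}) with
$y_m=x_m$. Lemma \ref{gronwall} gives $\|x_n-y_n\|\le\epsilon_0$ for
$m\le n\le\min(N,n^*)$. If $N\le n^*$ this puts $x_N$ in $K$, and if
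$N>n^*$ it puts $x_{n^*}$ in $B$. Both are contradictions.

\emph{Step 3: the two estimates.} Apply Lemma \ref{mart}, and Lemma
\ref{ell} with $\eta=1$. For large $m$, (a) fails with probability at
most
\[
2d(T'+2)\,e^{-k\beta Q(\delta/a(m))}\le e^{-J's_m}.
\]
For (b), fix $\epsilon\in(0,1)$ and put
$\Lambda=\sum_{n\ge m}Q(\|W_{n+1}\|)\,\II\{u_n\ne0\}$. If $u_n\ne0$,
then $\bar u_n:=\min(\|u_n\|,U)$ lies in $[\delta,U]$, and for large
$m$
\[
Q(\|W_{n+1}\|)\ge Q(\bar u_n/a(m))\ge(1-\epsilon)\,\bar u_n^\theta\,s_m .
\]
If (b) fails, then $\sum_{n\ge m}\bar u_n^\theta\ge J'$, and so
$\Lambda\ge(1-\epsilon)J's_m$. By (\ref{dom}), (\ref{quantile}) and
(\ref{sums}), for large $m$,
\[
\EE e^{(1-\epsilon)\Lambda}\le
\prod_{n\ge m}\Big(1+\frac{G(\delta/a(n))^\epsilon}\epsilon\Big)\le2 .
\]
Markov's inequality now gives
$\PP[A_m]\le3\exp(-(1-\epsilon)^2J's_m)$. Insert this in
(\ref{lastvisit}) and use (\ref{sums}). Finally let $\epsilon\to0$ and
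$J'\to J$.
\end{proof}

\section{Application: a sample complexity result}

Lemma \ref{upper} also controls the time that the iterates take to
settle near $H$. Take $k=2$ there, or $k=1/\beta$ under (A4) as in the
proof of Theorem \ref{onekick}. This gives the following statement.

\begin{theorem}
Assume (A1)--(A3) and (S). For every $\epsilon>0$ there are
$T<\infty$ and $\delta>0$ such that, for large $n_0$,
\[
\PP\big[x_n\in\Nb_\epsilon(H)\text{ whenever }t(n)\ge t(n_0)+T
\ \big|\ x_{n_0}\in B\big]\ge1-2d\,\Psi(n_0,\delta).
\]
Under (A4), the right side may be replaced by
$1-(2d+1)\sum_{n\ge n_0}G(c/a(n))$, where $c$ depends on $\epsilon$.
\end{theorem}

If $\Nb_\epsilon(H)\subset D$, the event above almost surely implies
$x_n\to H$, by Lemma \ref{recurrent}. Our lower bounds on
$\Err(n_0)$ therefore apply to its complement too.

For example, take exponential tails and $a(n)=(n+1)^{-\alpha}$ with
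$0<\alpha\le1$. For fixed $\epsilon$, a small error probability
$\varrho$ is achieved with $n_0=O((\log(1/\varrho))^{1/\alpha})$, and
the further time $T$ takes $O(n_0)$ steps. If there is a trap and
$\Nb_\epsilon(H)\subset D$, no smaller order of $n_0$ suffices. The
corresponding powers of $\log(1/\varrho)$ are $4/(2\alpha-1)$ in
\cite{kamal}, for $\alpha>1/2$, and $2/\alpha$ in \cite{thoppe}.

\end{document}
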